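\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{microtype}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\KL}{\mathrm{KL}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\mmse}{mmse}

\title{Exact Reverse Diffusion Without the Initial Data:\\
Reweighting the Training Distribution Makes DDPM Exact}
\author{Claude}
\date{Autonomous unpublished manuscript}

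\begin{document}
\maketitle

\begin{abstract}
The denoising step of DDPM is an exact discrete-time reverse of its forward process when the initial data $x_0$ is supplied \citep{mo2026}. A sampler, however, has only an estimate of $x_0$. We determine which form of exactness survives. We first show that a controllable linear system with Gaussian noise has an exact reverse that is affine in the backward noise only if the data is Gaussian. Our main result is that the \emph{sampling distribution} can nevertheless always be made exact, by changing only the distribution on which the denoiser is trained. For every compactly supported target $\mu$ and every linear--Gaussian schedule whose signal-to-noise ratio grows geometrically, however coarsely, there is a distribution $\nu$ with the same support such that the unmodified sampler trained on $\nu$ converges almost surely to a sample with law exactly $\mu$. The error per coordinate decays exponentially in the number of steps, at a dimension-free rate. This remains true for networks whose error along the sampler is a constant per coordinate. For any distribution on $\{0,1\}^n$, a stopping rule with ideal denoisers gives zero error after at most $\log_2 n+6$ evaluations on average. The distribution $\nu$ comes from a fixed-point argument. If the training weights may depend on the step, they can instead be obtained from concave programs.
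\end{abstract}

\section*{Introduction}

Diffusion models generate data by undoing a process that gradually adds noise \citep{song2019,ho2020}. Their usual justification is the reverse-time stochastic differential equation of \citet{anderson1982}, of which the DDPM sampler is a discretization \citep{song2021}. \citet{dasgupta2026} instead reverse the stochastic difference equation directly. They show that an exact reverse exists, but that for a wide class of state densities, including Gaussian mixtures, it cannot be affine in the backward noise, as the DDPM step is. \citet{mo2026} observe that this obstacle disappears when $x_0$ is known, and derive the corresponding sampler for general linear--Gaussian forward processes. They leave open how replacing $x_0$ by an estimate $\hat x_0$ affects the reverse process and its sampling distribution.

Existing theory treats this effect as an error to be reduced by taking more steps. In dimension $n$, the total variation error of $T$-step DDPM is $\tilde O(n/T)$ \citep{liyan2025}, and the order $1/T$ cannot be improved \citep{jiao2025}. Samplers with rejection steps reach error $\delta$ with $n\operatorname{polylog}(n/\delta)$ evaluations \citep{chen2026a}, and recently with $\sqrt n\operatorname{polylog}(n/\delta)$ evaluations \citep{chen2026b}. The factor $\sqrt n$ is necessary for samplers that query approximate scores of the target \citep{xun2026}. Methods that use fewer steps do so by giving up the denoising objective \citep{song2023,salimans2024}.

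This paper keeps both the sampler and the denoising objective, and gives two answers to the question of \citet{mo2026}. For trajectories, exactness is lost: an input-affine exact reverse exists only for Gaussian data, whatever the law of the backward noise (Theorem~\ref{thm:rigid}). This completes the classification begun by \citet{dasgupta2026}. For the sampling distribution, the loss can be undone completely. Fix the ratio between successive noise levels, for example by halving the standard deviation at every step. We prove that the sampler converges exponentially fast to a point in the support of its training distribution, and that the map from training distribution to output distribution is \emph{onto} (Theorem~\ref{thm:main}). A single change of the training distribution therefore cancels the initialization error, the discretization error and a bounded estimation error, for all accuracies at once. For quantized data this change is a weight attached to each data point.

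For binary data we also bound the size of the change (Theorem~\ref{thm:binary}). A reweighting of relative entropy at most $1.2\,\eta n$ gives error $\delta$ after $O(\eta^{-1}\log(n/(\eta\delta)))$ plain DDPM steps. At $\eta=1/n$, a reweighting of constant relative entropy improves the dependence on accuracy from $1/\delta$ to $\log(1/\delta)$. At $\eta=1$, the dependence on dimension is logarithmic as well. The query lower bound is not contradicted, because the denoiser belongs to $\nu$ and not to $\mu$.

The closest earlier ideas come from optimal transport. For a \emph{single} denoising step, choosing weights that produce a prescribed marginal is the Schr\"odinger problem. The resulting denoiser is the entropic transport map \citep{pooladian2021}, whose zero-noise limit is the weighted nearest-neighbor rule of \citet{aurenhammer1998}. Schr\"odinger bridges remove the initialization error of a diffusion \citep{debortoli2021}, but must still be discretized. In our problem the schedule is prescribed, and the same weights enter every step of a nonlinear recursion. Altering a problem so that a fixed integrator solves the original one is also the idea behind modified equations \citep{abdulle2012}, which give expansions for small steps. Our steps need not be small.

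Section~\ref{sec:setting} describes the sampler, and Section~\ref{sec:rigid} characterizes the systems with an input-affine exact reverse. Section~\ref{sec:main} presents the main theorem. Section~\ref{sec:beyond} specializes it to DDPM on binary data and gives a constructive version with step-dependent weights. The proofs are collected in the appendices.

\section{The Reverse Process with Estimated Initial Data}\label{sec:setting}

Consider the forward process
\begin{equation}\label{eq:forward}
x_t=A_tx_{t-1}+B_tu_t,\qquad 1\le t\le T,
\end{equation}
where $A_t\in\R^{n\times n}$ is invertible, $B_t\in\R^{n\times m}$ has full column rank, and the $u_t\sim\cN(0,I)$ are independent of each other and of $x_0$. Write $\bar A_t=A_t\cdots A_1$ and $\Sigma_t=\operatorname{Cov}(x_t\mid x_0)$. Except in Section~\ref{sec:rigid} we take $m=n$, as do \citet{mo2026}.

It is convenient to number the steps in the order of sampling. For $k=T-t$, put
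\[
Y_k=\bar A_t^{-1}x_t,\qquad \Gamma_k=\bar A_t^\top\Sigma_t^{-1}\bar A_t,\qquad
\Delta_k=\Gamma_{k+1}-\Gamma_k,\qquad |v|_k^2=v^\top\Gamma_kv .
\]
Then $Y_k-x_0\sim\cN(0,\Gamma_k^{-1})$, and $Y_k$ is $Y_{k+1}$ plus independent nondegenerate noise, so $\Delta_k\succ0$. We call $(\Gamma_k)$ the \emph{schedule}. It equals $\bar\alpha_t(1-\bar\alpha_t)^{-1}I$ for DDPM and $\sigma_t^{-2}I$ for the score-based model of \citet{song2019}. Given $(Y_k,x_0)$, the vector $Y_{k+1}-x_0$ is Gaussian with mean $\Gamma_{k+1}^{-1}\Gamma_k(Y_k-x_0)$ and covariance $\Gamma_{k+1}^{-1}\Delta_k\Gamma_{k+1}^{-1}$. The exact reverse given $x_0$ is therefore
\begin{equation}\label{eq:exact}
\Gamma_{k+1}Y_{k+1}=\Gamma_kY_k+\Delta_kx_0+\Delta_k^{1/2}z_k ,
\end{equation}
with independent backward noises $z_k\sim\cN(0,I)$. Replacing $x_0$ by an estimate $\hat m_k(Y_k)$ gives the sampler
\begin{equation}\label{eq:sampler}
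Y_0\sim\cN(0,\Gamma_0^{-1}),\qquad
\Gamma_{k+1}Y_{k+1}=\Gamma_kY_k+\Delta_k\hat m_k(Y_k)+\Delta_k^{1/2}z_k .
\end{equation}
Its $T$-step output is $\hat m_{T-1}(Y_{T-1})$. This is Algorithm~2 of \citet{mo2026} in the present coordinates. From now on, $Y_k$ denotes the state of \eqref{eq:sampler}.

If the training data has law $\nu$, the usual noise-prediction loss is minimized by the \emph{ideal denoiser} $m_k^\nu$, the mean of the posterior $\pi_k^\nu$:
\begin{equation}\label{eq:posterior}
\pi_k^\nu(dx\mid y)\propto e^{-|y-x|_k^2/2}\,\nu(dx),\qquad
m_k^\nu(y)=\int x\,\pi_k^\nu(dx\mid y).
\end{equation}
The quantity $|\hat m_k-m_k^\nu|_k^2$ is the squared distance between the corresponding noise predictions. Training on $\nu=w\mu$ amounts to training on $\mu$ with the loss of each example multiplied by $w(x_0)$.

\begin{definition}\label{def:schedule}
An infinite schedule of positive definite matrices is \emph{admissible} if there are constants $1<a\le b$ such that $a\Gamma_k\preceq\Gamma_{k+1}\preceq b\Gamma_k$ for all $k\ge0$.
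\end{definition}

The matrices need not commute, and every initial segment arises from a process \eqref{eq:forward} with $A_t=I$. Increasing $T$ appends lower noise levels and does not refine the earlier steps, so it does not remove the discretization error. For example, let $n=1$ and use the ideal denoiser of $\cN(0,s)$. With $\Delta_{-1}=\Gamma_0$, the limit of \eqref{eq:sampler} has variance
\[
\sum_{k\ge0}\frac{\Delta_{k-1}}{(\Gamma_k+1/s)^2}<\int_0^\infty\frac{d\tau}{(\tau+1/s)^2}=s .
\]

\section{Conditions for an Input-Affine Exact Reverse}\label{sec:rigid}

One might hope to restore exactness by learning a better mean, a full covariance, or a non-Gaussian backward noise. The following definition allows all three.

\begin{definition}\label{def:affine}
Step $t$ of \eqref{eq:forward} has an \emph{input-affine exact reverse} if
\begin{equation}\label{eq:affine}
x_{t-1}=f_t(x_t)+G_t(x_t)v_t\quad\text{almost surely}
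\end{equation}
for some measurable $f_t$ and $G_t$ and some random vector $v_t\in\R^m$ independent of $x_t$.
\end{definition}

Every input-affine reverse model in the sense of \citet{dasgupta2026} satisfies this definition. The density assumption below is theirs.

\begin{theorem}\label{thm:rigid}
Suppose that every $x_t$ in \eqref{eq:forward} has a positive continuous density $p_t$.
\begin{enumerate}[label=(\roman*)]
\item Step $t$ has an input-affine exact reverse if and only if $\log p_{t-1}$ is a polynomial of degree at most two on every affine subspace parallel to $\range(A_t^{-1}B_t)$.
\item If $\Sigma_T$ is nonsingular, then all $T$ steps have input-affine exact reverses if and only if $x_0$ is Gaussian.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:rigid}.\end{proof}

The posteriors of $x_{t-1}$ form an exponential family, and \eqref{eq:affine} makes them affine images of one another. Families with affine symmetries were studied by \citet{casalis1991}, and the associated geometry by \citet{shima1980}. We give a direct argument that reduces the question to a Monge--Amp\`ere equation.

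\begin{remark}
Let $m=n$ and $t\ge2$, and let $W$ be side information such that $(x_0,W)$ is independent of the forward noise. Applying part (i) conditionally shows that an input-affine exact reverse given $W$ exists if and only if $x_0$ given $W$ is Gaussian, possibly degenerate. The choice $W=x_0$ of \citet{mo2026} is the fully degenerate case.
\end{remark}

\section{Generating Exact Samples by Reweighting}\label{sec:main}

By Theorem~\ref{thm:rigid}, the sampler cannot in general reproduce the forward trajectories. Generation requires only that its output have the right law. Let $\cK\subset\R^n$ be compact, let $\cP(\cK)$ be the probability measures on $\cK$ with the weak topology, and put $r=\max_{x\in\cK}|x|_0$.

\begin{definition}\label{def:learner}
A \emph{learner with error $\varepsilon$} assigns to each $\nu\in\cP(\cK)$ estimators $\hat m_k^\nu(y)$, jointly continuous in $(\nu,y)$, such that the sampler \eqref{eq:sampler} that uses them satisfies
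\[
\E\,|\hat m_k^\nu(Y_k)-m_k^\nu(Y_k)|_k^2\le\varepsilon^2n\qquad\text{for all }k\ge0 .
\]
\end{definition}

The ideal denoisers form a learner with error zero. In general, $\varepsilon$ bounds the error per coordinate of the noise prediction along the sampler. It need not be small.

\begin{theorem}\label{thm:main}
Fix an admissible schedule and a learner with error $\varepsilon<\infty$. For every $\mu\in\cP(\cK)$ there is $\nu\in\cP(\cK)$ with $\supp\nu=\supp\mu$ such that the sampler trained on $\nu$ converges almost surely to a limit
\[
Y_\infty\sim\mu .
\]
For every $T\ge1$, its $T$-step output satisfies
\begin{equation}\label{eq:rate}
\E\,|\hat m^\nu_{T-1}(Y_{T-1})-Y_\infty|_{T-1}^2\le C\,(r^2+nT),\qquad
C=C_0\,b^3(1+\varepsilon^2)(1-1/a)^{-7},
\end{equation}
where $C_0$ is an absolute constant.
\end{theorem}
\begin{proof}See Appendix~\ref{app:main}.\end{proof}

For instance, let $\mu$ be any distribution on $[-1,1]^n$ and let $\Gamma_k=4^kI$. The law $\mu_T$ of the $T$-step output then satisfies
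\[
\frac1n\,W_2^2(\mu_T,\mu)=O\big((1+\varepsilon^2)\,T\,4^{-T}\big),
\]
where $W_2$ is the Wasserstein distance. The implied constant is absolute, and no smoothness of $\mu$ or of its scores is assumed.

With such coarse steps, the sampler may be far from the true reverse process, so we cannot analyze it by comparing the two. We work under the sampler's own law, with a free energy of the kind used in deterministic annealing \citep{rose1998}. Using the posterior mean in place of $x_0$ raises this energy by a trace of the posterior covariance. Integration by parts in the \emph{previous} backward noise bounds that trace in terms of the square root of the energy that the current step dissipates. The net increase is then $O(n)$ per step, uniformly over the training distribution. The next lemma states the consequence in a form that also serves Section~\ref{sec:convex}.

\begin{lemma}\label{lem:energy}
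Fix an admissible schedule and $\lambda,\nu_0,\nu_1,\ldots\in\cP(\cK)$. Run \eqref{eq:sampler} with measurable estimators satisfying
\begin{equation}\label{eq:error}
\E\,|\hat m_k(Y_k)-m_k^{\nu_k}(Y_k)|_k^2\le\varepsilon^2n\qquad\text{for all }k\ge0.
\end{equation}
Given the whole trajectory, draw $X_k\sim\pi_k^{\nu_k}(\cdot\mid Y_k)$. Suppose that one of the following holds:
\begin{enumerate}[label=\Roman*.]
\item $\nu_k=\lambda$ for all $k$;
\item $\lambda$ has finite support, and $\supp\nu_k=\supp\lambda$ and $X_k\sim\lambda$ for all $k$.
\end{enumerate}
Then $Y_k$, $\hat m_k(Y_k)$ and $X_k$ converge almost surely to a common limit $Y_\infty$. If $Z_k$ denotes any of the three, then $\E|Z_k-Y_\infty|_k^2\le C(r^2+n(k+1))$, with $C$ as in \eqref{eq:rate}.
\end{lemma}
\begin{proof}See Appendix~\ref{app:energy}.\end{proof}

In case I, the limit lies in the support of the training distribution. The error $\hat x_0-x_0$ can thus move probability within that support, but never out of it. This is what allows a fixed-point argument to invert its effect.

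\begin{remark}
Sometimes no reweighting is needed. Let the $\Gamma_k$ be multiples of the identity, and let $\mu$ be the invariant distribution on an orbit of a closed subgroup of the orthogonal group. With ideal denoisers, the law of $Y_\infty$ is invariant, and by Lemma~\ref{lem:energy} it is carried by the orbit. Hence it equals $\mu$. Ordinary DDPM is therefore exact, at every step ratio, for the uniform distribution on a centered sphere, on the permutation matrices, or on a binary linear code written with signs $\pm1$.
\end{remark}

\section{Exact Sampling in DDPM and Beyond}\label{sec:beyond}

\subsection{Binary Data}

When $\mu$ has finite support, the distribution in Theorem~\ref{thm:main} has the form $\nu=w\mu$ with positive weights $w$. We now bound the size of this reweighting, and show that exactness can be reached in finitely many steps. We state the result for binary data, which covers any finite alphabet after encoding. Relative entropy is measured in nats.

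\begin{theorem}\label{thm:binary}
Let $\mu$ be any distribution on $\{0,1\}^n$, and use ideal denoisers.
\begin{enumerate}[label=(\roman*)]
\item Let $0<\eta\le1$ and $\Gamma_k=\eta(1+\eta)^kI$. There is a reweighting $\nu$ of $\mu$ with
\[
\KL(\nu\,\|\,\mu)\le1.2\,\eta n
\]
such that, for every $\delta\in(0,1/2)$, the $T$-step output rounded to $\{0,1\}^n$ is within total variation distance $\delta$ of $\mu$ whenever $T\ge C_1\eta^{-1}\log(n/(\eta\delta))$. Here $C_1$ is an absolute constant.
\item Let $\Gamma_k=4^kI$. Stop the sampler the first time that $m_k^\nu(Y_k)$ is at $\ell_1$ distance less than $1/2$ from a point of $\{0,1\}^n$, and return that point. There is a reweighting $\nu$ of $\mu$ for which the returned point has law exactly $\mu$. The expected number of denoiser evaluations is at most $\log_2n+6$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:binary}.\end{proof}

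The bound in part (i) is a bound on the usual initialization and discretization error of the model trained on $\nu$. That error now measures the distance from the training distribution to $\mu$, and the limiting output has none.

\subsection{Step-Dependent Weights}\label{sec:convex}

The proof of Theorem~\ref{thm:main} uses Brouwer's theorem. If each step may have its own weights, there is a direct construction. Let $\mu$ have finite support $F$. Suppose that $\hat m_0,\dots,\hat m_{k-1}$ have been chosen, so that the law of $Y_k$ is determined. Maximize the concave function
\begin{equation}\label{eq:dual}
L_k(\psi)=\sum_{x\in F}\mu(x)\psi(x)-\E\log\sum_{x\in F}\mu(x)\,e^{\psi(x)-|Y_k-x|_k^2/2},\qquad\psi\in\R^F .
\end{equation}
For a maximizer $\psi_k$, put $\nu_k\propto e^{\psi_k}\mu$, and fit $\hat m_k$ to the ideal denoiser of $\nu_k$.

Problem \eqref{eq:dual} is the semi-dual of entropic optimal transport. The construction is a stochastic relative of the progressive transport solver of \citet{kassraie2024}. The backward noise is what yields the following guarantee without regularity assumptions.

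\begin{theorem}\label{thm:convex}
For every admissible schedule, each $L_k$ has a maximizer, and $\nu_k$ is unique. If the fitted estimators are measurable and satisfy \eqref{eq:error} for some $\varepsilon<\infty$, then the sampler converges almost surely to a limit with law exactly $\mu$, at the rate \eqref{eq:rate}.
\end{theorem}
\begin{proof}See Appendix~\ref{app:convex}.\end{proof}

\begin{remark}\label{rem:inexact}
Neither the regression nor the maximization has to be exact. The left side of \eqref{eq:error} is the excess squared loss for predicting $X_k$ from $Y_k$. Moreover, let $D_k$ be the diameter of $F$ in the norm $|\cdot|_k$. If $L_k(\psi)\ge\max L_k-\alpha$, then the ideal denoiser for the weights $e^\psi$ satisfies \eqref{eq:error} with right side $\alpha D_k^2/2$; see Appendix~\ref{app:convex}. Errors within these tolerances affect the constant in \eqref{eq:rate}, but not the limiting law.
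\end{remark}

\section*{Conclusion}

Without the initial data, a sampler of DDPM form can reverse a controllable linear--Gaussian process trajectory by trajectory only when the data is Gaussian. Its output, on the other hand, can be made exact for every compactly supported distribution and every admissible schedule. Replacing $x_0$ by an estimate only redistributes probability within the support of the training data, and a suitable training distribution undoes this redistribution.

These results concern what the sampler can achieve, and they do not bound the cost of training. For coarse schedules the weights may be exponentially uneven in $n$, and the network error is measured along the sampler rather than along the forward process. We have not shown that the single distribution $\nu$ of Theorem~\ref{thm:main} is unique or efficiently computable. Those two questions, and the extension to samplers without backward noise, remain open.

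\appendix

\section{Proof of Theorem \ref{thm:rigid}}\label{app:rigid}

We use the J\"orgens--Calabi--Pogorelov theorem: a smooth convex function on $\R^m$ whose Hessian determinant is a positive constant is a quadratic polynomial \citep{pogorelov1972}. Below, ``quadratic'' means of degree at most two.

\begin{lemma}\label{lem:family}
Let $p$ be a probability density on $\R^m$, and let $q_\theta$ be the distribution with density proportional to $e^{\langle\theta,s\rangle-|s|^2/2}p(s)$. Suppose that the $q_\theta$, for $\theta$ in a dense set, are images of one another under invertible affine maps. Then $p$ is Gaussian.
\end{lemma}

\begin{proof}
The function $K(\theta)=\log\int e^{\langle\theta,s\rangle-|s|^2/2}p(s)\,ds$ is finite and smooth. Its Hessian is the covariance of $q_\theta$, which is positive definite. By Jensen's inequality and the bound $\langle\theta,s\rangle-|s|^2/4\le|\theta|^2$,
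\[
\tfrac14\E_{q_\theta}|s|^2\le\log\E_{q_\theta}e^{|s|^2/4}\le|\theta|^2-K(\theta).
\]
Since $K$ lies above an affine function, there is a constant $c$ with
\begin{equation}\label{eq:hessbound}
\|\nabla^2K(\theta)\|\le c\,(1+|\theta|^2)\qquad\text{for all }\theta .
\end{equation}

Suppose that $q_{\theta'}$ is the image of $q_\theta$ under $s\mapsto M^\top s+\beta$, with $M$ invertible. Comparing moment generating functions gives
\[
K(\theta'+\xi)-K(\theta')=\langle\beta,\xi\rangle+K(\theta+M\xi)-K(\theta)\qquad\text{for all }\xi .
\]
Put $\phi(\zeta)=\theta+M(\zeta-\theta')$. Differentiating twice and iterating, we obtain
\begin{equation}\label{eq:invariance}
\nabla^2K(\zeta)=(M^j)^\top\,\nabla^2K(\phi^j(\zeta))\,M^j\qquad\text{for all }\zeta\in\R^m,\ j\in\mathbb Z .
\end{equation}

We claim that all eigenvalues of $M$ have modulus one. Otherwise, after replacing $\phi$ by its inverse if necessary, there is a real vector $\xi\ne0$ such that $M^j\xi\to0$ exponentially as $j\to\infty$. Split $\R^m=E_1\oplus E_2$ into $M$-invariant subspaces, where $E_1$ belongs to the eigenvalues of modulus one and $E_2$ to the others. The map $\phi$ acts separately on the two components. Since $I-M$ is invertible on $E_2$, its action there has a fixed point. Choose $\zeta$ with that $E_2$ component. Then $|\phi^j(\zeta)|$ grows at most polynomially in $j$, and \eqref{eq:hessbound} and \eqref{eq:invariance} give
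\[
0<\xi^\top\nabla^2K(\zeta)\xi\le c\,(1+|\phi^j(\zeta)|^2)\,|M^j\xi|^2\longrightarrow0 .
\]
This contradiction proves the claim.

Thus $|\det M|=1$. Taking $j=1$ and $\zeta=\theta'$ in \eqref{eq:invariance} gives $\det\nabla^2K(\theta')=\det\nabla^2K(\theta)$. The determinant is therefore constant on a dense set, and hence everywhere. It follows that $K$ is quadratic and $q_0$ is Gaussian. So $\log p$ is quadratic almost everywhere, and the probability density $p$ is Gaussian.
\end{proof}

We shall use the following consequence of continuity. If a continuous function is quadratic on almost every coset of a subspace, then it is quadratic on every coset, and its coefficients vary continuously. Indeed, the coefficients are fixed linear combinations of finitely many values of the function. In particular, concavity and bounds on the Hessian extend from almost every coset to every coset.

\paragraph{Part (i).}
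Let $N=A_t^{-1}B_t$ and $V_t=\range N$. Write $x_{t-1}=Ns+w$ with $w\in V_t^\perp$. Then $A_t^{-1}x_t=N(s+u_t)+w$, so observing $x_t$ is the same as observing $w$ and $\theta=s+u_t$. For almost every $w$, the conditional law of $s$ given $(\theta,w)$ is the distribution $q_\theta$ of Lemma~\ref{lem:family}, with $p(s)\propto p_{t-1}(Ns+w)$.

Suppose that \eqref{eq:affine} holds. Multiplying it by the pseudoinverse of $N$ shows that, for almost every $(\theta,w)$, this conditional law is the image of the law of $v_t$ under an affine map of $\R^m$. The map is invertible, because the image has a density. By Fubini's theorem and Lemma~\ref{lem:family}, $\log p_{t-1}$ is quadratic on almost every coset of $V_t$, and hence on all of them.

Conversely, if $\log p_{t-1}$ is quadratic on these cosets, then $s$ given $x_t$ is almost surely a nondegenerate Gaussian. Standardizing it gives $v_t\sim\cN(0,I)$, independent of $x_t$, for which \eqref{eq:affine} holds.

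\paragraph{Part (ii).}
If $x_0$ is Gaussian, then so is every $x_t$, and part (i) applies. For the converse, let $U_t=\range\Sigma_t$. Then $U_0=\{0\}$ and $U_t=A_t(U_{t-1}+V_t)$. We prove by induction that $\log p_t$ is quadratic on every coset of $U_t$. The case $t=0$ is trivial.

Assume the statement for $t-1$, and write $U=U_{t-1}$. The state $x_{t-1}$ is $\bar A_{t-1}x_0$ plus independent $\cN(0,\Sigma_{t-1})$ noise, which lies in $U$. Its conditional covariance given its coset of $U$ is therefore at least $\Sigma_{t-1}$. Since this conditional law is Gaussian, the Hessian of $\log p_{t-1}$ along $U$ is bounded uniformly over the cosets.

Choose $V'\subset V_t$ with $U+V_t=U\oplus V'$. On a fixed coset of this sum, write $\log p_{t-1}$ as $g(u,v)$, with $u\in U$ and $v\in V'$. It is quadratic in $u$ by the induction hypothesis and quadratic in $v$ by part (i). Its coefficients as a polynomial in $u$ are linear combinations of values at finitely many fixed $u$, so they are quadratic in $v$. The coefficients of the second-order terms in $u$ are bounded, and hence constant. Thus
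\[
g(u,v)=Q(u)+\langle u,l(v)\rangle+c(v),
\]
with $Q$, $l$ and $c$ quadratic. By integrability, $\log p_{t-1}$ is concave on almost every coset of $V_t$, and hence on all of them. The matrix $\nabla_v^2g$ is thus an affine function of $u$ that is negative semidefinite for all $u$. Such a function is constant, so $l$ is affine and $g$ is jointly quadratic.

Consequently $x_{t-1}$ is Gaussian given its coset of $U+V_t$. Since $B_tu_t$ is an independent Gaussian vector in $U_t$, the state $x_t$ is Gaussian given its coset of $U_t$. This completes the induction. As $U_T=\R^n$, the state $x_T$ is Gaussian. Dividing its characteristic function by that of $\cN(0,\Sigma_T)$ shows that $\bar A_Tx_0$, and hence $x_0$, is Gaussian. \qed

\section{Proof of Lemma \ref{lem:energy}}\label{app:energy}

Put $h=1-1/a$. Set $\Delta_{-1}=\Gamma_0$ and write $\Gamma_0Y_0=\Delta_{-1}^{1/2}z_{-1}$ with $z_{-1}\sim\cN(0,I)$. For all $k\ge0$, admissibility gives
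\begin{equation}\label{eq:orders}
\Delta_{k-1}\succeq h\Gamma_k,\qquad \Delta_k\preceq b\Gamma_k,\qquad
H_k:=(\Gamma_k^{-1}+\Delta_k^{-1})^{-1}\succeq h\Gamma_k .
\end{equation}
Write $|v|_M^2=v^\top Mv$, $\pi_k=\pi_k^{\nu_k}$ and $\hat m_k=\hat m_k(Y_k)$. Let $m_k$ and $P_k$ be the mean and covariance of $\pi_k(\cdot\mid Y_k)$, and define
\[
e_k=\E|Y_k-\hat m_k|_k^2,\qquad s_k=\E\tr(\Gamma_kP_k).
\]
All second moments are finite, by compactness of $\cK$, \eqref{eq:error} and induction.

\paragraph{Step 1: the free energy.}
For a Markov kernel $\kappa$ from $\R^n$ to $\cK$, let
\[
\mathcal J_k(\kappa)=\E\Big[\int|Y_k-x|_k^2\,\kappa(dx\mid Y_k)+2\,\KL\big(\kappa(\cdot\mid Y_k)\,\|\,\lambda\big)\Big],
\qquad J_k=\mathcal J_k(\pi_k).
\]
By \eqref{eq:posterior}, for any probability measure $\omega$ on $\cK$,
\[
\int|y-x|_k^2\,\omega(dx)+2\,\KL(\omega\,\|\,\nu_k)
=2\,\KL\big(\omega\,\|\,\pi_k(\cdot\mid y)\big)-2\log\int e^{-|y-x|_k^2/2}\,\nu_k(dx).
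\]
In case I, it follows that $\pi_k$ minimizes $\mathcal J_k$ over all kernels. In case II, $\pi_k$ minimizes $\mathcal J_k$ over kernels with $\E\,\kappa(\cdot\mid Y_k)=\lambda$. Indeed, $\pi_k$ is such a kernel, and on this class replacing $\lambda$ by $\nu_k$ in the relative entropy changes $\mathcal J_k$ by a constant.

In both cases, comparison with the constant kernel $\lambda$ gives $J_0\le n+r^2$. In both cases we may also compare $\pi_{k+1}$ with the conditional law of $X_k$ given $Y_{k+1}$. This law is $\E[\pi_k(\cdot\mid Y_k)\mid Y_{k+1}]$, so by convexity its expected relative entropy with respect to $\lambda$ is at most that of $\pi_k$. Hence
\begin{equation}\label{eq:compare}
J_{k+1}-J_k\le\E|Y_{k+1}-X_k|_{k+1}^2-\E|Y_k-X_k|_k^2 .
\end{equation}

\paragraph{Step 2: dissipation.}
Let $O_k=\hat m_k+\Delta_k^{-1/2}z_k$, so that $\Gamma_{k+1}Y_{k+1}=\Gamma_kY_k+\Delta_kO_k$. Completing the square gives, for every $x$,
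\[
|Y_{k+1}-x|_{k+1}^2-|Y_k-x|_k^2=|O_k-x|_{\Delta_k}^2-|Y_k-O_k|_{H_k}^2 .
\]
The noise $z_k$ is independent of $(Y_k,X_k)$, and $\E[X_k\mid Y_k]=m_k$. By \eqref{eq:error} and \eqref{eq:orders},
\[
\E|O_k-X_k|_{\Delta_k}^2=n+\E|\hat m_k-m_k|_{\Delta_k}^2+\E\tr(\Delta_kP_k)\le n+b\varepsilon^2n+bs_k ,
\]
while $\E|Y_k-O_k|_{H_k}^2\ge he_k$. Substituting into \eqref{eq:compare} yields
\begin{equation}\label{eq:dissipation}
J_{k+1}+he_k\le J_k+n+b\varepsilon^2n+bs_k .
\end{equation}

\paragraph{Step 3: the backward noise controls the covariance.}
Condition on everything before $z_{k-1}$. Then $\Gamma_kY_k$ is a constant plus $\Delta_{k-1}^{1/2}z_{k-1}$. The derivative of the posterior mean with respect to $\Gamma_kY_k$ is the posterior covariance $P_k$, which is bounded. So the Jacobian of $m_k-Y_k$ with respect to $z_{k-1}$ is $(P_k-\Gamma_k^{-1})\Delta_{k-1}^{1/2}$. Gaussian integration by parts gives
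\[
s_k-n=\E\big\langle\Gamma_k\Delta_{k-1}^{-1/2}z_{k-1},\,m_k-Y_k\big\rangle .
\]
By \eqref{eq:orders}, $\E|\Delta_{k-1}^{-1/2}z_{k-1}|_k^2=\tr(\Gamma_k\Delta_{k-1}^{-1})\le n/h$. The Cauchy--Schwarz inequality and \eqref{eq:error} now give
\[
s_k\le n+\sqrt{n/h}\,\big(\sqrt{e_k}+\varepsilon\sqrt n\big).
\]
Insert this into \eqref{eq:dissipation}, and use $b\sqrt{ne_k/h}\le he_k/2+b^2n/(2h^2)$. We obtain
\begin{equation}\label{eq:energy}
J_{k+1}+\frac h2\,e_k\le J_k+cn,\qquad c=5b^2(1+\varepsilon^2)h^{-2}.
\end{equation}

\paragraph{Step 4: convergence.}
Let $M_k=r^2+n(k+1)$. Since the $J_k$ are nonnegative, summing \eqref{eq:energy} gives
\begin{equation}\label{eq:moments}
\E|Y_k-X_k|_k^2\le J_k\le2cM_k,\qquad e_k\le4cM_k/h .
\end{equation}
By \eqref{eq:sampler}, $\Gamma_{j+1}(Y_{j+1}-Y_j)=\Delta_j(\hat m_j-Y_j)+\Delta_j^{1/2}z_j$. As $\Gamma_{j+1}^{-1}\preceq\Delta_j^{-1}$,
\[
\E|Y_{j+1}-Y_j|_{j+1}^2\le be_j+n\le5bcM_j/h .
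\]
For $j=k+i-1$ with $i\ge1$, we have $\Gamma_k\preceq a^{-i}\Gamma_{j+1}$ and $M_j\le iM_k$. Also $a^{-1/2}\le1-h/2$, so $\sum_{i\ge1}i\,a^{-i/2}\le4h^{-2}$. Therefore
\[
\sum_{j\ge k}\big(\E|Y_{j+1}-Y_j|_k^2\big)^{1/2}\le4h^{-2}\sqrt{5bcM_k/h}.
\]
Thus $Y_k$ has an $L^2$ limit $Y_\infty$, and $\E|Y_k-Y_\infty|_k^2\le80\,bc\,h^{-5}M_k$. Together with \eqref{eq:moments}, this gives the stated bound for all three sequences. Finally, $\Gamma_k\succeq a^k\Gamma_0$, so their mean squared Euclidean distances to $Y_\infty$ are summable in $k$. All three converge almost surely. \qed

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

We need a classical consequence of Brouwer's theorem.

\begin{lemma}\label{lem:onto}
Let $F$ be finite, and let $\cS:\cP(F)\to\cP(F)$ be continuous with $\supp\cS(\nu)\subset\supp\nu$ for all $\nu$. Then $\cS$ is onto.
\end{lemma}

\begin{proof}
Fix $\mu\in\cP(F)$. Let $d_\nu(x)=\max\{\mu(x)-\cS(\nu)(x),0\}$ and $s_\nu=\sum_xd_\nu(x)$. The continuous map $\nu\mapsto(\nu+d_\nu)/(1+s_\nu)$ of the simplex has a fixed point $\nu$, at which $d_\nu=s_\nu\nu$. If $s_\nu>0$, then $\cS(\nu)(x)<\mu(x)$ for every $x\in\supp\nu$. Summing over $\supp\nu$ gives $1<\mu(\supp\nu)$, which is impossible. Hence $s_\nu=0$ and $\cS(\nu)=\mu$.
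\end{proof}

For $\nu\in\cP(\cK)$, let $Y_k^\nu$ be the sampler that uses the estimators $\hat m_k^\nu$. Case I of Lemma~\ref{lem:energy} provides a limit $Y_\infty^\nu$ and the bound \eqref{eq:rate}. Let $\cS(\nu)$ be the law of $Y_\infty^\nu$. Since $X_k\in\supp\nu$ and $X_k\to Y_\infty^\nu$ almost surely,
\begin{equation}\label{eq:support}
\supp\cS(\nu)\subset\supp\nu .
\end{equation}

We next show that $\cS$ is continuous. Use the same $Y_0$ and the same backward noises for all $\nu$. By induction and the continuity in Definition~\ref{def:learner}, $Y_k^\nu$ is continuous in $\nu$ for each realization. Hence $\nu\mapsto\E f(Y_k^\nu)$ is continuous for every bounded Lipschitz function $f$. The bound in Lemma~\ref{lem:energy} does not depend on $\nu$, so these functions converge uniformly to $\nu\mapsto\E f(Y_\infty^\nu)$. The limit is therefore continuous.

Now fix $\mu\in\cP(\cK)$. Choose finitely supported $\mu_j\in\cP(\supp\mu)$ converging weakly to $\mu$. By \eqref{eq:support} and Lemma~\ref{lem:onto}, there are $\nu_j\in\cP(\supp\mu_j)$ with $\cS(\nu_j)=\mu_j$. The space $\cP(\supp\mu)$ is compact, so a subsequence of $(\nu_j)$ converges to some $\nu$ in it. By continuity, $\cS(\nu)=\mu$. Finally, $\supp\nu\subset\supp\mu$ by construction, and the reverse inclusion is \eqref{eq:support}. \qed

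\section{Proof of Theorem \ref{thm:binary}}\label{app:binary}

Write $\Gamma_k=\tau_kI$, and regard $\Delta_k=\tau_{k+1}-\tau_k$ as a scalar.

\paragraph{Part (i).}
Take $\nu$ from Theorem~\ref{thm:main}, with $a=b=1+\eta$, $\varepsilon=0$ and $r^2\le\eta n$. The rounded output equals $Y_\infty$ unless the unrounded output is at Euclidean distance at least $1/2$ from $Y_\infty$. By \eqref{eq:rate} and Markov's inequality, this has probability $O(\eta^{-8}nT(1+\eta)^{-T})$. That is at most $\delta$ in the stated range of $T$.

To bound $\KL(\nu\,\|\,\mu)$, we use a standard identity for the discrete-time diffusion loss \citep{kingma2021,reeves2025}. Let $X\sim\nu$. Let $Y_0^*\sim\cN(X,\tau_0^{-1}I)$, and let $Y_k^*$ follow the exact reverse \eqref{eq:exact} with $x_0=X$. Then $Y_k^*-X\sim\cN(0,\tau_k^{-1}I)$, and the law of $X$ given $Y_0^*,\dots,Y_k^*$ is $\pi_k^\nu(\cdot\mid Y_k^*)$. Let $\mmse(\tau)$ be the least mean squared error in estimating $X$ from $X+\cN(0,\tau^{-1}I)$.

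Given $X$, the chains $Y^*$ and $Y$ have Gaussian initial laws and Gaussian transitions with equal covariances. The chain rule therefore gives
\[
\E\,\KL\big(\mathrm{law}(Y_{0:K}^*\mid X)\,\|\,\mathrm{law}(Y_{0:K})\big)
=\frac{\tau_0}2\,\E|X|^2+\frac12\sum_{k<K}\Delta_k\mmse(\tau_k).
\]
The left side also equals $I(X;Y_K^*)+\KL(\mathrm{law}(Y_{0:K}^*)\,\|\,\mathrm{law}(Y_{0:K}))$. By \citet{guo2005}, $I(X;Y_K^*)=\frac12\int_0^{\tau_K}\mmse(\tau)\,d\tau$.

Put $\tau_{-1}=\tau_0/(1+\eta)$. Then $\Delta_k=(1+\eta)(\tau_k-\tau_{k-1})$ for $k\ge0$. Since $\mmse$ is nonincreasing,
\[
\frac12\sum_{k<K}\Delta_k\mmse(\tau_k)\le(1+\eta)\,I(X;Y_K^*).
\]
Combining these facts with $I(X;Y_K^*)\le n\log2$ and data processing, we find
\[
\KL\big(\mathrm{law}(Y_K^*)\,\|\,\mathrm{law}(Y_K)\big)\le\frac{\eta n}2+\eta n\log2\le1.2\,\eta n .
\]
As $K\to\infty$, the two laws converge weakly to $\nu$ and $\mu$. Lower semicontinuity of relative entropy finishes the proof.

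\paragraph{Part (ii).}
Fix any $\nu$ on $F=\supp\mu$, and use the notation of Appendix~\ref{app:energy}. Let $d_k$ be the $\ell_1$ distance from $m_k$ to $\{0,1\}^n$. Since $\min(p,1-p)\le2p(1-p)$ on $[0,1]$, we have $d_k\le2\tr P_k$. Gaussian integration by parts gives
\[
\sqrt{\Delta_{k-1}}\;\E\tr P_k=\E\big\langle z_{k-1},\,m_k-\tfrac12\mathbf 1\big\rangle\le\frac n2 .
\]
As $\Delta_{k-1}\ge\frac34\,4^k$, Markov's inequality yields $\Pr(d_k\ge1/2)\le4n2^{-k}$, uniformly in $\nu$. The sampler therefore stops almost surely, and its expected number of evaluations is at most
\[
1+\sum_{k\ge0}\min\{1,4n2^{-k}\}\le1+\lceil\log_2(4n)\rceil+2\le\log_2n+6 .
\]

Let $\hat\cS(\nu)$ be the law of the returned point. For $v\in\{0,1\}^n$, the Hamming distance $\ell_v(x)$ from $x$ to $v$ is an affine function of $x\in\{0,1\}^n$, and
\[
\|m_k^\nu(y)-v\|_1=\int\ell_v(x)\,\pi_k^\nu(dx\mid y).
\]
If this is less than $1/2$, then $v$ has positive posterior probability. Hence $\supp\hat\cS(\nu)\subset\supp\nu$.

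The displayed expression is real analytic in $y$, and it is not identically $1/2$. Indeed, its derivative in a suitable direction is a positive multiple of the posterior variance of $\ell_v$. If it were constant, then $\ell_v$ would be constant on $\supp\nu$, and the constant would be an integer. Since $Y_k$ has a density, almost surely none of the distances $\|m_k-v\|_1$ equals $1/2$.

Use common noises for all $\nu$, and let $\nu_j\to\nu$. For each $k$, the estimates at step $k$ converge for every realization. By the preceding paragraph, the stopping time and the returned point for $\nu_j$ almost surely agree with those for $\nu$ once $j$ is large. Thus $\hat\cS$ is continuous. Lemma~\ref{lem:onto} gives $\nu\in\cP(F)$ with $\hat\cS(\nu)=\mu$, and the support inclusion forces $\supp\nu=F$. \qed

\section{Proof of Theorem \ref{thm:convex}}\label{app:convex}

Since $Y_k$ has a finite second moment, $L_k$ is finite and differentiable. It is unchanged when a constant is added to $\psi$, and it is strictly concave in every other direction, by the corresponding property of the log-sum-exp function. Keeping only the term with the largest $\psi(x)$ inside the logarithm gives
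\[
L_k(\psi)\le\sum_x\mu(x)\psi(x)-\max\psi+c_k
\le-\big(\min_{x\in F}\mu(x)\big)(\max\psi-\min\psi)+c_k ,
\]
where $c_k<\infty$ does not depend on $\psi$. A maximizer $\psi_k$ therefore exists and is unique up to a constant, so $\nu_k$ is unique.

The first-order condition at $\psi_k$ reads
\begin{equation}\label{eq:foc}
\E\,\pi_k^{\nu_k}(x\mid Y_k)=\mu(x)\qquad\text{for all }x\in F .
\end{equation}
That is, $X_k\sim\mu$ for every $k$. Case II of Lemma~\ref{lem:energy} applies with $\lambda=\mu$. It gives the rate \eqref{eq:rate}, and $X_k\to Y_\infty$ shows that $Y_\infty\sim\mu$.

For Remark~\ref{rem:inexact}, let $\nu\propto e^\psi\mu$. Expanding the logarithm of the ratio of the two posteriors and using \eqref{eq:foc} gives
\[
\E\,\KL\big(\pi_k^{\nu_k}(\cdot\mid Y_k)\,\|\,\pi_k^{\nu}(\cdot\mid Y_k)\big)=L_k(\psi_k)-L_k(\psi)\le\alpha .
\]
In the norm $|\cdot|_k$, the means of two distributions on $F$ differ by at most $D_k$ times their total variation distance. Pinsker's inequality then gives $\E|m_k^\nu(Y_k)-m_k^{\nu_k}(Y_k)|_k^2\le\alpha D_k^2/2$. \qed

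\end{document}
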